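\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cgain}{\cB_{\mathsf{gain}}}
\newcommand{\Csum}{\cB_{\mathsf{sum}}}
\newcommand{\Cmax}{\cB_{\mathsf{max}}}
\newcommand{\Cms}{\cB^{K}_{\mathsf{maxsum}}}
\allowdisplaybreaks

\title{The Price of Composing Barrier Functions for Positive Switched Impulsive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier functions for large networks are often assembled from local functions by a sum or a maximum. We determine how much is lost in this way for networks of $M$ scalar subsystems with nonnegative linear couplings, arbitrary switching, impulses that scale states down, and decay rates in $[1,R]$. The \emph{price} of a construction is the worst-case factor by which the couplings of a stable network must be weakened before the construction proves safety for some threshold. For $M\ge2$, the construction of Bieker et al.\ has price exactly $1+(M-1)R$. For $M\ge4$ and the same exponential barrier condition, sums of arbitrary local functions have price $\Theta(\sqrt{MR})$, and quadratic local functions attain this order. For $R=1$, the order $\sqrt M$ cannot be lowered by nesting polynomially many sums and maxima of terms that each involve a bounded number of subsystems. Finally, for $R=M^4$, an explicit network with $O(M)$ modes has a stability margin of order $M$, yet any maximum of sums that certifies it contains exponentially many sums.
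\end{abstract}

\section{Introduction}

A barrier function proves that a dynamical system avoids an unsafe region without reference to individual trajectories \cite{prajna,kong}. For a network, it is common to look for one function per subsystem and to combine the results \cite{jagtap,alavi}. Bieker et al.\ \cite{source} do this for switched impulsive systems. They bound the derivatives of the local functions by one gain matrix, shared by all modes, and use its Perron vectors to form a weighted sum or a weighted maximum. Their example is an epidemic on a network of patches.

However, such conditions are only sufficient. When they fail, one would like to know whether better local functions, or a better way of combining them, could succeed. We study this question for positive linear networks, the form taken by the infectious compartments in \cite{source} when the susceptible populations are frozen. A single exponentially stable positive linear system has Lyapunov functions of both the sum and the max type \cite{rantzer}, so any loss is caused by switching.

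Accuracy bounds are known for Lyapunov functions of discrete-time switched systems in dimension $M$. Quadratic forms lose a factor $\sqrt M$ in the worst case \cite{ando,bnt}, and weighted $\ell_1$ or $\ell_\infty$ norms lose at most $M$ for nonnegative matrices \cite{bn,pjb}. There are upper bounds for polynomials \cite{barvinok,parrilo} and for polytopes and neural networks \cite{thrifty,debauche}. In the other direction, separable Lyapunov functions can fail to exist for nonlinear monotone systems \cite{dirr}, and the required degree or number of pieces is unbounded near the boundary of stability \cite{ahmadi}. We know of no earlier lower bounds that match the order $\sqrt M$ for arbitrary nonlinear local terms, or that determine the effect of unequal decay rates.

In this work, we measure the loss by the factor by which the couplings must be weakened. This \emph{price} is defined in Section~\ref{sec:basics} for $M$ scalar subsystems with decay rates in $[1,R]$. In Section~\ref{sec:main}, we show that the construction of \cite{source} has price $1+(M-1)R$. Dropping the shared gain matrix lowers the price of sums to order $\sqrt{MR}$, and for $M\ge4$ no choice of local functions does better under the barrier condition of \cite{source}. We then prove lower bounds for nested sums and maxima. Section~\ref{sec:example} works through an example with four subsystems and two modes.

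Our upper bounds adapt the row selection of \cite{bn}, the use of John's ellipsoid in \cite{ando,bnt}, and the tensor lifting of \cite{barvinok}. The lower bounds bring two combinatorial ideas into the dynamics: exchanges of coordinates, as in the theory of weighted voting \cite{taylor}, and families of almost disjoint sets, as in lower bounds for sketching valuations \cite{sketch}.

\section{Theoretical Basics}\label{sec:basics}

Inequalities between vectors or matrices are entrywise, $\one$ is the all-ones vector, and $e_i$ is the $i$-th unit vector. A norm is \emph{monotone} if $|x|\le|y|$ implies $\|x\|\le\|y\|$.

\subsection{Networks and Barrier Functions}

\begin{defn}
Let $M\ge2$ and $R\ge1$. A \emph{network} $\Sigma$ is a finite family of pairs $(D_p,G_p)$ of $M\times M$ matrices, where $D_p$ is diagonal with entries $d_{p,i}\in[1,R]$ and $G_p\ge0$. For $s>0$, the system $\Sigma(s)$ on $X=\R^M_{\ge0}$ switches arbitrarily between the modes
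\[
 \dot x=A_p(s)x,\qquad A_p(s)=-D_p+sG_p .
\]
An impulse multiplies each $x_i$ by an arbitrary factor in $[0,1]$. We call $\Sigma$ \emph{stable} if the transition matrices of $\Sigma(1)$ without impulses are uniformly bounded.
\end{defn}

\begin{defn}\label{def:barrier}
A function $B\colon X\to\R$ \emph{certifies} $\Sigma(s)$ if there are $H>1$ and $\lambda\in\R$ such that
\begin{subequations}
\begin{align}
 &B\le0\ \text{ on }[0,1]^M,\label{eq:init}\\
 &B>0\ \text{ on }[H,\infty)^M,\label{eq:unsafe}\\
 &B(e^{tA_p(s)}x)\le e^{\lambda t}B(x)\quad\forall x\in X,\ t\ge0,\ p,\label{eq:flow}\\
 &B(x)\le0\text{ and }0\le y\le x\ \Longrightarrow\ B(y)\le0.\label{eq:jump}
\end{align}
\end{subequations}
We write $Z=\{x\in X:B(x)\le0\}$.
\end{defn}

\begin{rem}
These are the conditions of \cite[Thm.~2]{source} in a form that needs no regularity. For locally Lipschitz $B$, the inequality $\dot B\le\lambda B$ imposed there almost everywhere gives \eqref{eq:flow}, by Fubini's theorem, Gronwall's lemma and continuity. The jump condition imposed there, applied to our impulses, gives \eqref{eq:jump}.

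Our lower bounds hold for every threshold $H$, although a state counts as unsafe only if all subsystems reach it. Our upper bounds produce bounded sets $Z$, so they also cover the case where one large subsystem is already unsafe.
\end{rem}

\subsection{Compositions and Their Price}

\begin{defn}\label{def:classes}
An \emph{$r$-local sum} is a finite sum of arbitrary real functions that each depend on at most $r$ coordinates. We consider the following classes.
\begin{itemize}
\item $\Csum$ consists of the $1$-local sums $\sum_iB_i(x_i)$.
\item $\Cmax$ consists of the functions $\max_iB_i(x_i)$.
\item $\Cms$ consists of the maxima of $K$ members of $\Csum$.
\item $\cB_{r,K}$ consists of the functions $h_K$ given by
\begin{equation}\label{eq:nested}
 h_l=S_l+\sum_{j<l}w_{lj}\max\{h_j,0\},\quad l=1,\dots,K,
\end{equation}
with $r$-local sums $S_l$ and real weights $w_{lj}$.
\end{itemize}
\end{defn}

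Since $\max\{u,v\}=v+\max\{u-v,0\}$, the class $\cB_{r,K}$ contains every expression built from $r$-local sums by linear combinations and $K-1$ binary maxima or minima. In particular, it contains all polynomials of degree at most $r$.

The construction of \cite[Def.~7, Thm.~8]{source} starts from $C^1$ functions $B_i$ that do not increase under impulses and satisfy
\begin{equation}\label{eq:gain}
 B_i'(x_i)\,(A_p(s)x)_i\le\lambda_iB_i(x_i)+\sum_{j\ne i}\gamma_{ij}B_j(x_j)
\end{equation}
for all $x$ and $p$. The gain matrix, with diagonal entries $\lambda_i$ and off-diagonal entries $\gamma_{ij}\ge0$, is irreducible and independent of $p$. Its left and right Perron vectors $k$ and $v$ give the candidates $\sum_ik_iB_i$ and $\max_iB_i/v_i$. We denote the class of these candidates, which depends on $\Sigma(s)$, by $\Cgain$.

\begin{defn}
For given $M$ and $R$, the \emph{price} $\rho(\cB)$ of a class $\cB$ is the infimum of all $\rho>0$ such that, for every stable network $\Sigma$ and every $s<1/\rho$, some member of $\cB$ certifies $\Sigma(s)$.
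\end{defn}

The network $D_1=G_1=I$ shows that every price is at least $1$.

\begin{lem}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item A network is stable if and only if some monotone norm is nonincreasing along all modes of $\Sigma(1)$.
\item Let $\cB$ be a class from Definition~\ref{def:classes}, and let $\Sigma$ be a stable network with at most $M$ subsystems. Suppose that $Z$ is unbounded for every $B\in\cB$ that satisfies \eqref{eq:init}, \eqref{eq:flow} and \eqref{eq:jump} for $\Sigma(s)$. Then $\rho(\cB)\ge1/s$.
\end{enumerate}
\end{lem}

\begin{proof}
1) Sufficiency is clear. For necessity, take $\|x\|=\sup_\Psi\|\Psi|x|\|_\infty$, where $\Psi$ ranges over the transition matrices, including $I$. These are nonnegative and closed under products.

2) Add subsystems $\dot x_i=-x_i$ until there are $M$, and take a norm as in 1). Add the mode $(I,\eta\one\one^\top)$, with $\eta>0$ so small that $\|\eta\one\one^\top\|\le1$. The enlarged network is stable. At strength $s$, one unit of time in the new mode takes $x$ to a point that is at least $(s\eta/e)\|x\|_\infty\one$. Hence any certificate has bounded $Z$. Setting the added coordinates to zero gives a function of the same class that contradicts the hypothesis.
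\end{proof}

We also use the following estimate. Suppose that $\dot\xi=-d\xi+sR\,\omega$ with $d\le R$ and $\omega(t)\ge e^{-Rt}\omega(0)\ge0$. Variation of constants gives
\begin{equation}\label{eq:pulse}
 \xi(1/R)\ge e^{-d/R}\xi(0)+\frac se\,\omega(0).
\end{equation}
The hypothesis on $\omega$ holds for every sum of coordinates of a trajectory between impulses.

\section{Price of Composition for the Interconnected System}\label{sec:main}

We begin with the construction of \cite{source}. Its price coincides with that of arbitrary maxima.

\begin{thm}\label{th:gain}
For all $M\ge2$ and $R\ge1$,
\[
 \rho(\Cgain)=\rho(\Cmax)=1+(M-1)R .
\]
\end{thm}

\begin{proof}
Put $\rho_0=1+(M-1)R$.

\emph{Lower bound.} For $p=1,\dots,M$, let $d_{p,p}=1$, let $d_{p,i}=R$ for $i\ne p$, and let $G_p=e_p\one^\top D_p$. The columns of $A_p(1)$ sum to zero, so the network is stable. Let $s>1/\rho_0$. Row $p$ of $A_p(s)$ has sum $c=s\rho_0-1>0$.

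For a small $t>0$, the $p$-th entry of $e^{tA_p(s)}\one$ is therefore a number $\kappa>1$, which by symmetry does not depend on $p$. If $B\in\Cmax$ is a certificate, then $Z$ is an invariant product set. Thus $a\one\in Z$ implies $\kappa a\one\in Z$. Since $\one\in Z$, this contradicts \eqref{eq:unsafe}.

For a sum $B=\sum_ik_iB_i$ in $\Cgain$, note that $x(t)=e^{ct}\one$ solves $\dot x_i=(A_i(s)x)_i$ for all $i$. Apply \eqref{eq:gain} with $p=i$, multiply by $k_i$ and sum. This gives $\frac{d}{dt}B(x(t))\le\nu B(x(t))$, where $\nu$ is the Perron eigenvalue of the gain matrix. So \eqref{eq:init} implies $B(x(t))\le0$ for all $t\ge0$, again contradicting \eqref{eq:unsafe}.

\emph{Upper bound.} Let $\Sigma$ be stable and $s<1/\rho_0$. For modes $p_1,\dots,p_M$, let $\hat A$ be the matrix whose $i$-th row is that of $A_{p_i}(s)$. We claim that $\hat A$ is Hurwitz. Otherwise, the Perron--Frobenius theorem gives $0\ne u\ge0$ with $s(G_{p_i}u)_i\ge d_{p_i,i}u_i$ for all $i$. Then $\bar A=\sum_lA_{p_l}(1)$ satisfies
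\begin{align*}
 (\bar Au)_i&\ge\big(d_{p_i,i}(1/s-1)-(M-1)R\big)u_i\\
 &\ge(1/s-\rho_0)u_i .
\end{align*}
Hence $e^{t\bar A}$ is unbounded. By the Lie product formula it is a limit of transition matrices, contradicting stability.

Each $-\hat A^{-1}$ is thus nonnegative. Choose $\hat A$ so that $\zeta=-\hat A^{-1}\one>0$ has the largest sum of entries. Then $A_p(s)\zeta\le-\one$ for all $p$. Indeed, if $(A_p(s)\zeta)_i=-1+c$ with $c>0$, replacing $p_i$ by $p$ gives a matrix $\hat A'$ whose vector $\zeta-c(\hat A')^{-1}e_i$ has a larger sum. After rescaling, we have $\zeta\ge\one$ and $sG_p\zeta\le\theta^2D_p\zeta$ for some $\theta\in(0,1)$ and all $p$.

Put $u_i=x_i/\zeta_i$, $U=\max_ju_j$ and $B_i=u_i^n-1$. In mode $p$,
\[
 \dot B_i\le n\,d_{p,i}\,u_i^{n-1}(\theta^2U-u_i).
\]
If $u_i\ge\theta U$, this is at most $-n(1-\theta)u_i^n$. Otherwise, it is at most $-nu_i^n+nR\theta^{n-1}U^n$. Set $\alpha=n(1-\theta)$ and $\gamma=nR\theta^{n-1}$, and take $n$ so large that $M\gamma\le\alpha$. In both cases,
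\[
 \dot B_i\le-\alpha u_i^n+\gamma\sum_ju_j^n\le-\alpha B_i+\gamma\sum_jB_j .
\]
This is \eqref{eq:gain}, with Perron vectors $k=v=\one$. Both $\sum_iB_i$ and $\max_iB_i$ are certificates, with $\lambda=M\gamma-\alpha$ and any $H>\max_i\zeta_i$.
\end{proof}

The lower bound exploits that a shared gain matrix lets every subsystem follow a different mode. A sum that is checked mode by mode avoids this loss. The next theorem determines how much it can gain.

\begin{thm}\label{th:sum}
For all $M\ge4$ and $R\ge1$,
\[
 \frac{\sqrt{MR}}{16}\le\frac{\lfloor\sqrt M/2\rfloor\sqrt R}{4}\le\rho(\Csum)\le4\sqrt{MR}.
\]
The upper bound holds for all $M\ge2$ and uses only quadratic local functions.
\end{thm}

\begin{proof}
\emph{Upper bound.} Take the norm of Lemma~\ref{lem:basic}. By John's theorem \cite{ball}, its unit ball contains a unique ellipsoid of maximal volume and lies in $\sqrt M$ times that ellipsoid. By uniqueness, the ellipsoid is invariant under sign changes, so its axes are the coordinate axes. A positive diagonal change of variables preserves $D_p$ and the nonnegativity of $G_p$. After such a change, $\|x\|_2\le\|x\|\le\sqrt M\|x\|_2$.

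Fix a mode, write $A=-D+G$, and put $\nu=\sqrt R$. The matrix
\[
 W=\nu(\nu I-A)^{-1}=\int_0^\infty\nu e^{-\nu t}e^{tA}\,dt
\]
is nonnegative and has $\|W\|\le1$, so $\|W\|_2\le\sqrt M$. With $E=(\nu I+D)^{-1}$, we have $W=\nu E+EGW$. Therefore $W\ge\nu E$, and then $W\ge\nu EGE$. For $d\in[1,R]$,
\[
 \frac{\nu+d}{\sqrt{\nu d}}=\sqrt{\nu/d}+\sqrt{d/\nu}\le2R^{1/4}.
\]
It follows that $0\le D^{-1/2}GD^{-1/2}\le4\sqrt R\,W$. The spectral norm is monotone on nonnegative matrices, so
\[
 x^\top Gx\le4\sqrt{MR}\;x^\top Dx .
\]
For $s\le1/(4\sqrt{MR})$, the function $\|x\|_2^2$ is thus nonincreasing along all modes and impulses. Subtracting its maximum over the initial set gives a certificate with $\lambda=0$.

\emph{Lower bound: the network.} Let $n=\lfloor\sqrt M/2\rfloor\ge\sqrt M/4$. The state consists of four $n\times n$ arrays $a^0,a^1,b^0,b^1$. There are $2n$ modes $(\sigma,i)$, with $\sigma\in\{0,1\}$ and $1\le i\le n$. In mode $(\sigma,i)$, the array $a^\sigma$ decays at rate $1$ and the other three decay at rate $R$. Coupling acts only on row $i$ of $a^\sigma$ and of $b^\sigma$, and it reads only column $i$ of $b^{1-\sigma}$ and of $a^\sigma$:
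\begin{equation}\label{eq:grid}
\begin{aligned}
 \dot a^\sigma_{ij}&=-a^\sigma_{ij}+sR\sum_{l}b^{1-\sigma}_{li},\\
 \dot b^\sigma_{ij}&=-Rb^\sigma_{ij}+sR\sum_{l}a^{\sigma}_{li},\qquad j=1,\dots,n.
\end{aligned}
\end{equation}

Let $\|y\|_*=\sum_i\max_j|y_{ij}|$. The indicator of a row has norm $1$, and every column sum of $y$ is at most $\|y\|_*$. Put $V_\sigma=\|a^\sigma\|_*+\|b^{1-\sigma}\|_*$. For $s=1$, the upper right derivatives in mode $(\sigma,i)$ satisfy
\[
 \dot V_\sigma\le0,\qquad \dot V_{1-\sigma}\le R(V_\sigma-V_{1-\sigma}).
\]
Hence $\max\{V_0,V_1\}$ is nonincreasing, and the network is stable.

\emph{Lower bound: the exchange.} Let $s\ge e\sqrt{2/R}/n$, and let $B\in\Csum$ satisfy \eqref{eq:init} and \eqref{eq:flow}. Take $2n$ copies of the state, indexed by the modes and all starting at $\one$. Repeat the following round.
\begin{enumerate}
\item Run each copy in its own mode for time $\tau=1/R$.
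\item For all $\sigma,i,j$, exchange the coordinate $a^\sigma_{ij}$ between the copies $(\sigma,i)$ and $(\sigma,j)$. Exchange the coordinate $b^\sigma_{ij}$ between the copies $(\sigma,i)$ and $(1-\sigma,j)$.
\end{enumerate}
The total of $B$ over all copies is initially nonpositive. Step~1 keeps it nonpositive by \eqref{eq:flow}. Step~2 leaves it unchanged, because $B$ is a sum of functions of single coordinates. So after every round, some copy lies in $Z$.

Say that the copies \emph{dominate} $(u,w,y)$ if, in every copy $(\sigma,i)$, the entries of row $i$ of $a^\sigma$ are at least $u$, those of column $i$ of $a^\sigma$ are at least $w$, and those of column $i$ of $b^{1-\sigma}$ are at least $y$. Suppose this holds, and put $\beta=sn/e$. By \eqref{eq:pulse}, after step~1 the copy $(\sigma,i)$ has
\begin{itemize}
\item entries at least $e^{-\tau}u+\beta y$ in row $i$ of $a^\sigma$,
\item entries at least $e^{-\tau}w$ in column $i$ of $a^\sigma$,
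\item entries at least $\beta w$ in row $i$ of $b^\sigma$.
\end{itemize}
The entry $a^\sigma_{ii}$ obeys both of the first two bounds. After step~2, the copies therefore dominate
\[
 \big(e^{-\tau}w,\ e^{-\tau}u+\beta y,\ \beta w\big).
\]
Two rounds multiply $w$ by $e^{-2\tau}+\beta^2\ge e^{-2\tau}+2\tau>1$. Thus all copies tend to infinity, and $Z$ is unbounded. Lemma~\ref{lem:basic} gives $\rho(\Csum)\ge n\sqrt R/(e\sqrt2)\ge n\sqrt R/4$.
\end{proof}

One may hope to do better by letting each term involve several subsystems, or by nesting sums and maxima. For equal decay rates, we determine the possible gain up to a logarithmic factor. We use two published results.
\begin{enumerate}
\item[(GJ)] Suppose that membership in a family of sets with $P$ real parameters is a Boolean combination of at most $m$ polynomial inequalities, of degree at most $d$ in the parameters and the point. Then the family has VC dimension at most $2P\log_2(8edm)$ \cite[Thm.~2.2]{gj}.
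\item[(KW)] Let $Y$ be a compact set spanning a Euclidean space of dimension $\Delta$. There is a probability measure $\mu$ on at most $\Delta(\Delta+1)/2$ points of $Y$ with $\max_{y\in Y}\langle y,\xi\rangle^2\le\Delta\int\langle y,\xi\rangle^2d\mu(y)$ for all $\xi$ \cite{kw}, \cite[Thm.~21.1]{lattimore}.
\end{enumerate}

\begin{thm}\label{th:nested}
Let $R=1$, $1\le r\le M$ and $K\ge1$, and put $L=r\log(eM/r)+\log K$.
\begin{enumerate}
\item For an absolute constant $c>0$,
\[
 \rho(\cB_{r,K})\ge c\,\max\bigg\{\sqrt{\frac ML},\ \frac{\sqrt M\log M}{L}\bigg\}.
\]
\item If $d\in\{1,\dots,M\}$ satisfies $r\ge2d$ or $K\ge M^{2d}$, then $\rho(\cB_{r,K})\le7\sqrt{M/d}$.
\end{enumerate}
In particular, $\rho(\cB_{r,K})=\Theta(\sqrt M)$ if $r$ is fixed and $K$ is polynomial in $M$. A bounded price requires $r=\Omega(M)$ or $K=2^{\Omega(M)}$.
\end{thm}

\begin{proof}
1) Let $n\le M/2$. Suppose that $\mathcal F$ is a family of at least $e^{5L}$ subsets of $\{1,\dots,n\}$, each of size $\ell$, with pairwise intersections of size at most $\ell/\kappa$. We first show that
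\begin{equation}\label{eq:family}
 \rho(\cB_{r,K})\ge\kappa/e .
\end{equation}

On $\{0,1\}^n$, an $r$-local sum is a multilinear polynomial of degree at most $r$. It has at most $Q=(eM/r)^r$ coefficients, and $Q\ge e^r$. So on this cube, \eqref{eq:nested} has at most $2K^2Q$ parameters. Once the signs of $h_1,\dots,h_{l-1}$ are fixed, $h_l$ is a polynomial of degree at most $K+r$ in the parameters and the point. Fewer than $2^K$ polynomials arise. By (GJ), the sets $\{h_K\le0\}$ have VC dimension at most
\[
 4K^2Q\log_2\!\big(8e(K+r)2^K\big)\le16K^3Q^2<e^{5L},
\]
where we used $KQ=e^L$. Hence there is a partition $\mathcal F=\mathcal T\cup\mathcal U$ such that every $h\in\cB_{r,K}$ on the cube satisfies
\begin{equation}\label{eq:insep}
\begin{split}
 &h(\one_T)\le0\text{ for all }T\in\mathcal T\\
 &\qquad\Longrightarrow\ h(\one_U)\le0\text{ for some }U\in\mathcal U .
\end{split}
\end{equation}
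Here $\one_T$ is the indicator vector of $T$. Both parts are nonempty, since the class contains the constants.

The network has state $(x^0,x^1)\in\R^n\times\R^n$. Write $\one^\sigma_T$ for the indicator of $T$ in block $\sigma$. For each $\sigma\in\{0,1\}$, $T\in\mathcal T$ and $U\in\mathcal U$, there is a mode with $D=I$ and
\[
 G=\frac\kappa\ell\,\one_T^{1-\sigma}(\one_U^\sigma)^\top .
\]
Since $|U\cap T|\le\ell/\kappa$, every product of these matrices has entries at most $\kappa/\ell$. Expanding the exponentials shows that every transition matrix of $\Sigma(1)$ is a convex combination of such products and $I$. So the network is stable.

Let $s>e/\kappa$, and let $B\in\cB_{r,K}$ satisfy \eqref{eq:init} and \eqref{eq:flow}. Suppose that $x\in Z$ and $x\ge a\one^\sigma_U$ for some $a>0$ and $U\in\mathcal U$. Since $G^2=0$, one unit of time in mode $(\sigma,T,U)$ takes $x$ to
\[
 x/e+a'\one_T^{1-\sigma},\qquad a'=\frac{s\kappa}{e\ell}(\one_U^\sigma)^\top x\ge\frac{s\kappa}{e}\,a .
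\]
These points lie in $Z$ for all $T\in\mathcal T$, and $a'$ does not depend on $T$. Apply \eqref{eq:insep} to the function $\one_F\mapsto B(x/e+a'\one_F^{1-\sigma})$. We obtain $U'\in\mathcal U$ with $x/e+a'\one_{U'}^{1-\sigma}\in Z$. This point satisfies our supposition with $a'$ in place of $a$. Starting from $x=\one$ and iterating shows that $Z$ is unbounded. Lemma~\ref{lem:basic} now gives \eqref{eq:family}.

It remains to choose $\mathcal F$. Since every price is at least $1$, we may ignore cases in which the claimed bound is $O(1)$.

First, let $q=\lfloor\sqrt{M/(2\lceil L\rceil)}\rfloor>8$ and $\ell=q\lceil L\rceil$. View words of length $\ell$ over $q$ letters as subsets of a grid with $n=q\ell\le M/2$ points. By the Chernoff bound, the fraction of words that agree with a given word in at least $8\ell/q$ positions is at most $(e/8)^{8\ell/q}\le e^{-8L}$. Greedy selection gives a family with $\kappa=q/8$. This proves the first bound.

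Second, for $M\ge8$, Bertrand's postulate gives a prime $q$ with $\sqrt{M/8}<q\le\sqrt{M/2}$. Then $M\le q^5$. Since $L\ge\log M$,
\[
 t:=\lceil5L/\log q\rceil\le26L/\log M .
\]
We may assume $t<q$. As in \cite{nw}, take the graphs of the $q^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_q$. They have $q$ points each and meet pairwise in at most $t$ points. So $\kappa=q/t$ is admissible, which proves the second bound.

2) Take the norm of Lemma~\ref{lem:basic}. Apply (KW) to the tensors $y^{\otimes d}$, where $y$ ranges over the nonnegative part of the dual unit ball. Their span has dimension
\[
 \Delta=\tbinom{M+d-1}{d}\le\min\{M^d,(2eM/d)^d\}.
\]
Regard $\mu$ as a measure on the vectors $y$, and put
\[
 N_1(x)=\Big(\int\langle y,x\rangle^{2d}d\mu\Big)^{\frac1{2d}},\quad
 N_2(x)=\max_{y\in\operatorname{supp}\mu}\langle y,x\rangle .
\]
On $X$, both functions are monotone and sublinear, and
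\[
 N_1\le N_2\le\|\cdot\|\le\Delta^{1/(2d)}N_1 .
\]
From $G_p\le e^{G_p}=e\cdot e^{A_p(1)}$ we get $\|G_p\|\le e$. Hence
\[
 N_j(G_px)\le e\Delta^{1/(2d)}N_j(x)\le7\sqrt{M/d}\,N_j(x).
\]
For $s\le1/(7\sqrt{M/d})$, the exponential series shows that $N_j$ is nonincreasing along $\Sigma(s)$. So the polynomial $N_1^{2d}-N_1(\one)^{2d}$ is a certificate. The same holds for $N_2-N_2(\one)$, a maximum of at most $M^{2d}$ affine functions.

The last two assertions follow from 1) and Theorem~\ref{th:sum}.
\end{proof}

\begin{rem}
Take the largest admissible $d$, or use Theorem~\ref{th:sum} if there is none. The price is then determined up to a factor $O(\sqrt{\log M})$ for all $r$ and $K$. The lower bound uses only the invariance of $Z$, so it holds for every barrier condition that implies invariance. It also applies to the global polynomial search with which \cite{source} compares its method: for $R=1$, polynomials of any fixed degree improve the worst-case price of diagonal quadratic forms by at most a constant factor.
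\end{rem}

The networks in Theorem~\ref{th:nested} come from counting. They can be taken to have $e^{O(L)}$ modes, so they grow with the certificates that they exclude. With unequal decay rates and impulses, a small explicit network already forces exponential size for maxima of sums.

\begin{thm}\label{th:explicit}
Let $M\ge5$, $m=\lfloor(M-1)/2\rfloor$ and $K<\binom{m}{\lfloor m/2\rfloor}$. Then
\[
 \rho(\Cms)\ge\frac1{20}\Big(\frac Rm\Big)^{1/3}.
\]
This is witnessed by an explicit network with at most $M+1$ modes.
\end{thm}

\begin{proof}
The coordinates are $z$ and $a_i,b_i$ for $1\le i\le m$. There are $2m+1$ modes, and Lemma~\ref{lem:basic} adds one more. Every coordinate not listed below decays at rate $1$ and has no input.
\begin{itemize}
\item \emph{Copy $i$:} $\dot b_i=-Rb_i+sRa_i$.
\item \emph{Move $i$:} $\dot a_i=-Ra_i$, $\dot b_i=-Rb_i$, $\dot z=-z+sRb_i$.
\item \emph{Spread:} $\dot a_i=-a_i+sz/m$ and $\dot b_i=-b_i+sz/m$ for all $i$.
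\end{itemize}
For $s=1$, the function $z+\sum_i\max\{a_i,b_i\}$ is nonincreasing on $X$, so the network is stable.

Put $s=20(m/R)^{1/3}$. We may assume $s\le1$. Suppose that $B=\max_{l\le K}S_l$, with $S_l\in\Csum$, satisfies \eqref{eq:init}, \eqref{eq:flow} and \eqref{eq:jump}, and that $Z$ is bounded. We construct $\binom m{\lfloor m/2\rfloor}$ points outside $Z$ such that no $S_l$ is positive at two of them. This contradicts the bound on $K$, and Lemma~\ref{lem:basic} then proves the theorem.

Let $h=\sup\{z:ze_z\in Z\}\in[1,\infty)$, where $e_z$ is the unit vector of the coordinate $z$. Put
\[
 u=\frac{sh}{3m},\qquad\beta=\frac s{e^3},\qquad\theta=e^{-2/R}.
\]
Spreading from $(eh/3)e_z\in Z$ for one unit of time makes all $a_i$ and $b_i$ equal to $u$. For $T\subseteq\{1,\dots,m\}$ with $|T|=\lfloor m/2\rfloor$, let $w_T$ have $a_i=u$ for $i\in T$, $b_i=\beta u$ for $i\notin T$, and all other entries zero. By \eqref{eq:jump}, $w_T\in Z$, and the numbers
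\[
 F_T(n)=\sup\{z\ge0:ze_z+\theta^nw_T\in Z\}\in[0,h]
\]
are nondecreasing in $n$. So there is an integer $n=n(T)\in[0,R/2)$ with $F_T(n+1)-F_T(n)\le2h/R$. Then $\theta^n\ge1/e$, and
\[
 x_T=\big(F_T(n)+3h/R\big)e_z+\theta^{n+1}w_T\notin Z .
\]

\emph{Claim.} Let $i\in T$ and $j\notin T$. If in $x_T$ we set $b_j$ to $0$ and $b_i$ to any value in $[0,\beta u]$, the resulting point lies in $Z$.

To see this, start at a point $z_0e_z+\theta^nw_T\in Z$ with $z_0\ge F_T(n)-h/R$. Run \emph{move $j$} and then \emph{copy $i$}, each for time $1/R$. The nonzero entries of $\theta^nw_T$ other than $b_j$ are multiplied by $\theta$. When copying begins, $a_i\ge u/e^2$, so \eqref{eq:pulse} gives $b_i\ge\beta u$ at the end. Initially $b_j\ge\beta u/e$, so \eqref{eq:pulse} also gives, at the end,
\[
 z\ge\theta z_0+\frac{s\beta u}{e^3}\ge F_T(n)-\frac{3h}R+\frac{s^3h}{3e^6m}.
\]
The last term exceeds $6h/R$ by the choice of $s$. The claim now follows from \eqref{eq:jump}.

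For $T\ne T'$, choose $i\in T\setminus T'$ and $j\in T'\setminus T$. Exchange the values of $b_i$ between $x_T$ and $x_{T'}$, and likewise the values of $b_j$. By the claim, both new points lie in $Z$. The exchange preserves the total of each $S_l$ over the two points, so $S_l(x_T)+S_l(x_{T'})\le0$. Thus no $S_l$ is positive at both.
\end{proof}

\begin{rem}
For $R=M^4$, the system $\Sigma(s)$ in this proof remains stable when its couplings are multiplied by a factor of order $M$. Even so, a maximum of sums needs $2^{M/2-O(\log M)}$ sums to certify it. The proof uses \eqref{eq:flow} only through the invariance of $Z$. It is the only one of our lower bounds that uses impulses.
\end{rem}

\section{Worked Example}\label{sec:example}

For $n=1$, the network \eqref{eq:grid} has four subsystems and two modes $\sigma\in\{0,1\}$:
\begin{align*}
 \dot a^\sigma&=-a^\sigma+sRb^{1-\sigma}, & \dot a^{1-\sigma}&=-Ra^{1-\sigma},\\
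 \dot b^\sigma&=-Rb^\sigma+sRa^\sigma, & \dot b^{1-\sigma}&=-Rb^{1-\sigma}.
\end{align*}
For every $s\le1$, it is certified by $\max\{a^0+b^1,\ a^1+b^0\}-2$. So no coordinate of a trajectory from $[0,1]^4$ ever exceeds $2$.

Completing squares gives
\[
 x^\top A_\sigma(s)x\le(s^2R/2-1)(a^\sigma)^2 .
\]
Hence the sum $\|x\|_2^2-4$ is a certificate for $s\le\sqrt{2/R}$. Conversely, running the modes $0,1,0$ in turn gives a positive transition matrix, so every certificate has bounded $Z$. By the proof of Theorem~\ref{th:sum}, no sum is a certificate for $s\ge e\sqrt{2/R}$. For $R=10^4$, quadratic local functions thus succeed up to $s=0.014$, while from $s=0.039$ on, every sum fails for every threshold $H$.

Table~\ref{tab} evaluates Theorems~\ref{th:gain} and~\ref{th:sum} for larger networks.

\begin{table}[ht]
\centering
\caption{Price of a shared gain matrix and of arbitrary sums}\label{tab}
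\begin{tabular}{rrrc}
\hline
$M$ & $R$ & $\rho(\Cgain)$ & Bounds on $\rho(\Csum)$\\
\hline
$100$ & $1$ & $100$ & $[1.25,\ 40]$\\
$100$ & $100$ & $9\,901$ & $[12.5,\ 400]$\\
$10\,000$ & $1$ & $10\,000$ & $[12.5,\ 400]$\\
$10\,000$ & $100$ & $999\,901$ & $[125,\ 4\,000]$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For positive linear networks of scalar subsystems, the construction of \cite{source} has price $1+(M-1)R$. For $M\ge4$, the best sums of local functions lower this to the order of its square root. For equal decay rates, neither terms involving a bounded number of subsystems nor polynomially many nested maxima lower the order further. These are worst-case statements over all interconnection graphs and all numbers of modes, and a particular network may behave much better.

Two questions remain open. One is to close the logarithmic gap in Theorem~\ref{th:nested}. The other is whether the lower bound $\sqrt{MR}$ persists when \eqref{eq:flow} is weakened to the invariance of $Z$. For that notion, our proofs give only the orders $\sqrt M$ and $(R/M)^{1/3}$.

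\begin{thebibliography}{99}
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.
\bibitem{kong} H. Kong, F. He, X. Song, W. N. N. Hung, and M. Gu, ``Exponential-condition-based barrier certificate generation for safety verification of hybrid systems,'' in \emph{Proc. CAV}, 2013.
\bibitem{jagtap} P. Jagtap, A. Swikir, and M. Zamani, ``Compositional construction of control barrier functions for interconnected control systems,'' in \emph{Proc. HSCC}, 2020.
\bibitem{alavi} A. Alavi, M. Zamani, and S. Jafarpour, ``Data-driven compositional safety verification of interconnected monotone systems,'' arXiv:2609.19396, 2026.
\bibitem{source} K. Bieker, H. Kussaba, P. Scholl, J. Jung, A. Swikir, S. Haddadin, and G. Kutyniok, ``Compositional construction of barrier functions for switched impulsive systems,'' in \emph{Proc. IEEE CDC}, 2024, arXiv:2407.20084.
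\bibitem{rantzer} A. Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol.~24, 2015.
\bibitem{ando} T. Ando and M.-H. Shih, ``Simultaneous contractibility,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~19, 1998.
\bibitem{bnt} V. D. Blondel, Y. Nesterov, and J. Theys, ``On the accuracy of the ellipsoid norm approximation of the joint spectral radius,'' \emph{Linear Algebra Appl.}, vol.~394, 2005.
\bibitem{bn} V. D. Blondel and Y. Nesterov, ``Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2009.
\bibitem{pjb} V. Y. Protasov, R. M. Jungers, and V. D. Blondel, ``Joint spectral characteristics of matrices: A conic programming approach,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.
\bibitem{barvinok} A. Barvinok, ``Approximating a norm by a polynomial,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1807, 2003.
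\bibitem{parrilo} P. A. Parrilo and A. Jadbabaie, ``Approximation of the joint spectral radius using sum of squares,'' \emph{Linear Algebra Appl.}, vol.~428, 2008.
\bibitem{thrifty} A. Barvinok, ``Thrifty approximations of convex bodies by polytopes,'' \emph{Int. Math. Res. Not.}, 2014.
\bibitem{debauche} V. Debauche, A. Edwards, R. M. Jungers, and A. Abate, ``Stability analysis of switched linear systems with neural Lyapunov functions,'' arXiv:2312.08190, 2023.
\bibitem{dirr} G. Dirr, H. Ito, A. Rantzer, and B. S. R\"uffer, ``Separable Lyapunov functions for monotone systems: Constructions and limitations,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol.~20, 2015.
\bibitem{ahmadi} A. A. Ahmadi and R. M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~21, 2016.
\bibitem{taylor} A. Taylor and W. Zwicker, ``A characterization of weighted voting,'' \emph{Proc. Amer. Math. Soc.}, vol.~115, 1992.
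\bibitem{sketch} A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, ``Sketching valuation functions,'' in \emph{Proc. SODA}, 2012.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, Cambridge Univ. Press, 1997.
\bibitem{gj} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.
\bibitem{kw} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{nw} N. Nisan and A. Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, 1994.
\end{thebibliography}

\end{document}
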